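# The Scandictability of Long-Range Spin Glasses at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best performance attainable in the sequential scanning and prediction of a family of binary Markov random fields, in the limit of long interaction range. The fields are zero-field Ising models on $\mathbb Z^d$ with independent centered Gaussian couplings, a positive definite variance profile, and any inverse temperature $0<\beta<1$. For every bounded loss function, the scandictability converges to the value of an optimal stopping problem for one bit observed in Gaussian noise. This problem has a continuum of information constraints, one of which yields the entropy bound of Merhav and Weissman. The converse covers all scans, however they depend on the data and on the couplings. Under Hamming loss, the raster scan is asymptotically optimal among data-independent scans, a data-dependent scan does strictly better, and no scan attains the entropy bound.

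## 1 Introduction

A predictive coder for an image must choose both a predictor and the order in which the pixels are visited. Merhav and Weissman [1] called such a pair a *scandictor*, and called the least attainable expected loss per site the *scandictability* of the source. They bounded it from below in terms of entropy. The bound is attained when the field is generated autoregressively from maximum-entropy innovations. This settles stationary Gaussian fields under squared error, and certain binary Markov random fields (MRFs) under Hamming loss. In both cases a scan that ignores the data is optimal.

A general Gibbs field comes with no such representation. The question behind [1] then remains: what is its scandictability, and how should it be scanned? The difficulty is the converse. The next site may be any function of the values seen so far and of the parameters of the field, and the chain rule for entropy supplies only one constraint on the outcome.

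In this work we answer the question for the Kac spin glass [4, 5], a finite-range MRF in which each site has many weak neighbors. We treat zero external field, positive definite variance profiles and the whole high-temperature range $\beta<1$, as the interaction range grows.

The answer rests on the following picture. Whatever the scan does, the evidence about an unvisited site accumulates like the output of a Gaussian channel. The signal-to-noise ratio of that channel is a clock shared by nearby sites, and visiting a site amounts to stopping its channel. The clocks advance only because other sites are visited, so not every site can wait. We identify exactly how much waiting is possible.

Cohen, Merhav and Weissman [2, 3] constructed universal scandictors, bounded the excess loss of a suboptimal scan, and treated noisy data. Their bounds do not determine the scandictability of the present fields. For the Sherrington–Kirkpatrick model without conditioning, the description of local fields that we use goes back to [6], and was proved at sufficiently high temperature in [7]. The revealing of spins in *random* order has been analyzed by the cavity method [8, 9]. Fixed orders for autoregressive Ising models are compared in [10], and ordering by confidence is a common heuristic in image generation [11]. We know of no earlier determination of the optimum over all data-dependent orders in a spin glass.

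Several of our tools are borrowed. These are the pinning lemma [12], the second-moment argument for random projections [13], the conditioning of a Gaussian matrix on linear forms [14], and Talagrand's transportation inequality [15]. The direct part uses the threshold saturation mechanism of spatially coupled codes [16].

Section 2 presents the model and the results. Section 3 establishes the Gaussian picture for arbitrary scans. Sections 4 and 5 prove the converse and the direct part. Section 6 treats data-independent scans, and Section 7 lists some open questions.

## 2 The Model, Notation, and Main Results

Logarithms are natural, $H_2$ is the binary entropy function, $\Phi$ is the standard normal distribution function, and $\iota=\sqrt{-1}$.

### A Scandictors

Let $\Lambda\subset\mathbb Z^d$ be a cube with $n$ sites, and let $X\in\{\pm1\}^\Lambda$ have law $Q$. A scandictor visits every site once. At each step it uses the values already seen to choose a new site $i$ and a prediction $F$. It then sees $X_i$ and pays $l(F,X_i)$, where $l$ is a bounded nonnegative loss function.

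As in [1], $U(l,Q)$ is the infimum of the expected loss per site. We write $U^0(l,Q)$ for the infimum over scandictors whose order does not depend on the data. The least expected loss for a sign with mean $m$ is
$$\phi(m)=\inf_F\Big[\tfrac{1+m}2\,l(F,1)+\tfrac{1-m}2\,l(F,-1)\Big].$$
This function is concave and Lipschitz. For the Hamming loss $l_H$ it is $\phi_H(m)=(1-|m|)/2$.

### B The Field

Fix $d\ge1$ and $0<\beta<1$, and put $b=\beta^2$. Let $\kappa$ be a continuous, even, positive definite probability density on $\mathbb R^d$, supported in $[-1,1]^d$. An example is $\prod_j(1-|z_j|)^+$. For an integer range $R$, set
$$K_{ij}=b\,\frac{\kappa((i-j)/R)}{\sum_{v\in\mathbb Z^d}\kappa(v/R)}.$$
The couplings $J_{ij}=J_{ji}\sim N(0,K_{ij})$ are independent over pairs of distinct sites, and $J_{ii}=0$. Define
$$\mu(x)=Z^{-1}e^{\mathcal H(x)},\qquad \mathcal H(x)=\sum_{\{i,j\}\subset\Lambda}J_{ij}x_ix_j .$$

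Let $\partial$ be the set of sites of $\Lambda$ within sup-distance $R$ of its complement. The source is any law $Q$, measurable in $J$, whose conditional law given $X(\partial)$ is that of $\mu$. This includes $\mu$ itself and the restriction to $\Lambda$ of any measurably chosen infinite-volume Gibbs measure. The source is known, so the scandictor may depend on $J$. Expectations include the average over $J$.

Unless stated otherwise, limits are taken along an arbitrary sequence of such sources with
$$R\to\infty,\qquad n^{1/d}/R\to\infty. \tag{1}$$
Constants $C$ do not depend on $R$ or $\Lambda$.

We regard $K$ as a matrix on $\Lambda$. It is positive semidefinite, its row sums are at most $b$, and its entries are $O(R^{-d})$. Let $\Lambda^+$ be the $R$-neighborhood of $\Lambda$, so that $|\Lambda^+|=n+o(n)$. The Cauchy–Schwarz inequality for the form $K$ on $\mathbb Z^d$, applied to $v\in\mathbb R^\Lambda$ and the indicator of $\Lambda^+$, gives
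$$v^TKv\ge \frac b{|\Lambda^+|}\Big(\sum_i v_i\Big)^2. \tag{2}$$

### C A Scalar Stopping Problem

Let $X_*$ be a fair sign, and let $Y_s=sX_*+B_s$ for $0\le s\le b$, where $B$ is an independent Brownian motion. The posterior mean of $X_*$ is $M_s=\tanh Y_s$. It is a martingale whose quadratic variation grows at rate $(1-M_s^2)^2$. For continuous $g$ on $\{\pm1\}\times[-1,1]$, put
$$P_\delta g(m)=\sum_{x=\pm1}\frac{1+xm}2\,E\,g\big(x,\tanh(\tanh^{-1}m+\delta x+B_\delta)\big).$$
This is jointly continuous in $(\delta,m)$. On functions of $m$ alone, $P_\delta$ is the transition semigroup of $M$.

A *stopping rule* is a stopping time $\tau\le b$ of $Y$, with independent randomization allowed. Define
$$A_\tau(s)=E[1-M_s^2;\ \tau>s],\qquad G_\tau(u)=\int_{b-u}^bA_\tau(s)\,ds .$$
The function $A_\tau$ is nonincreasing. By Itô's formula, $G_\tau(u)/2$ is the expected information about $X_*$ gained after time $b-u$ and before stopping. In particular,
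$$E\,H_2(\phi_H(M_\tau))=\log2-G_\tau(b)/2. \tag{3}$$

**Definition 1** *For a bounded loss function $l$, let*
$$V(l,\beta)=\inf\Big\{E\phi(M_\tau):\ G_\tau(u)\le\frac{u^2}{2b}\ \text{ for all }0\le u\le b\Big\}. \tag{4}$$

### D Main Results

**Theorem 1** *For the fields of subsection 2.B and every bounded loss function, in the limit (1),*
$$E\,\big|U(l,Q)-V(l,\beta)\big|\to0 .$$

The limit depends neither on the dimension nor on the shape of $\kappa$. Since the sequence in (1) is arbitrary, the theorem also covers the order of limits in which the array grows first at a fixed range, as in [1].

Let $\psi(s)=E(1-M_s^2)$. Since $\psi(s)\ge1-s$ and $b<1$, there is a unique $s_*\in(0,b)$ with $\int_0^{s_*}\psi=b/2$.

**Theorem 2** *In the same setting, under Hamming loss:*

*(a) Both $E\,U^0(l_H,Q)$ and the expected loss per site of the lexicographic (raster) scan with its optimal predictor converge to $\Phi(-\sqrt{s_*})$.*

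*(b) With $H_2^{-1}$ taking values in $[0,1/2]$,*
$$H_2^{-1}(\log2-b/4)<V(l_H,\beta)<\Phi(-\sqrt{s_*}).$$

The entropy per site tends to $\log2-b/4$ by Lemma 4 below. The left side in (b) is therefore the entropy bound of [1]. By (3), it follows from the single constraint $u=b$ in (4).

We close this section with two auxiliary facts.

**Lemma 3** *Let $0<\eta<b/2$, and suppose that $G_\tau(u)\le (u^2+\eta^3)/(2b)$ for all $u$. Then there is a rule $\tau'\le b-\eta$ with $G_{\tau'}(u)\le(1-\eta)u^2/(2b)$ for all $u$ and $E\phi(M_{\tau'})\le E\phi(M_\tau)+C\sqrt\eta$.*

*Proof:* Let $\tau'=0$ with probability $2\eta$, and let $\tau'=\tau\wedge(b-\eta)$ otherwise. For $u\le\eta$ we have $G_{\tau'}(u)=0$. For $u\ge\eta$ we have $G_{\tau'}(u)\le(1-2\eta)(1+\eta)u^2/(2b)$. Finally, $E(M_\tau-M_{\tau\wedge(b-\eta)})^2\le\eta$. □

**Lemma 4** *(a) $E\max_x\|Jx\|^2\le Cn$, where $x$ ranges over $\{\pm1\}^\Lambda$.*

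*(b) $H(X|J)=n(\log2-b/4)+o(n)$.*

*(c) If $S\supseteq\partial$ is independent of $(J,X)$ and $E|S|=o(n)$, then $\sum_iE\big(E[X_i|J,S,X(S)]\big)^2=o(n)$.*

The proof uses standard second-moment estimates and is deferred to the Appendix.

## 3 The Field Under an Arbitrary Scan

### A Observations, Cells, and Dithering

Suppose that $\partial$ is read first. Further sites are then read, each chosen from $J$, independent randomness, and the earlier values. We call the resulting $\sigma$-field $\mathcal F$, which includes $J$, an *observation*. If $S$ is the set of sites read, the conditional law of $X$ given $\mathcal F$ is $\mu(\cdot|X(S))$.

Let $h=JX$ be the vector of local fields. With an observation we associate
$$m_i=E[X_i|\mathcal F],\qquad a_i=1-m_i^2,\qquad r=Ka,$$
$$y_i=E[h_i|\mathcal F]-r_im_i,\qquad M_i=\tanh y_i,\qquad C_{ij}=\mathrm{Cov}(X_i,X_j|\mathcal F).$$
Primes denote the same quantities for an observation $\mathcal F'$.

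For a random array $\xi$, write $\mathrm{Av}\,\xi=n^{-1}\sum_iE\xi_i$. We write $\xi\approx\xi'$ if $\mathrm{Av}|\xi-\xi'|\to0$, and $\xi\lesssim\xi'$ if $\mathrm{Av}(\xi-\xi')^+\to0$. Both relations are preserved by $K$.

Partition $\Lambda$ into boxes, called *cells*, with sides of order $\sqrt R$. Let $\langle\xi\rangle_i$ be the average of $\xi$ over the cell of $i$. Since $\kappa$ is uniformly continuous, we have, uniformly over $v\in[-1,1]^\Lambda$,
$$Kv\text{ varies by }o(1)\text{ within each cell},\qquad\|Kv-K\langle v\rangle\|_\infty=o(1). \tag{5}$$

**Definition 2** *For a uniformly bounded complex array $\xi$, let $\|\xi\|_{\mathcal F}=\sup_w\mathrm{Av}|\langle w\xi\rangle|$, where the supremum is over $\mathcal F$-measurable arrays with $|w_i|\le1$. The array is* $\mathcal F$-negligible *if $\|\xi\|_{\mathcal F}\to0$.*

Negligibility is preserved when $\mathcal F$ is made smaller, or when an array $\approx0$ is added. It is preserved by bounded $\mathcal F$-measurable factors. It is also preserved by any bounded random factor that varies by $o(1)$ within cells, whether or not that factor is $\mathcal F$-measurable.

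Put $p=1/\log R$. Given an observation $\mathcal F^-$, attach fresh independent labels $\zeta_i$, uniform on $[0,1]$, to the sites. Let $I_t=\{i:\zeta_i\le t\}$, and let $\mathcal F^t$ add to $\mathcal F^-$ the labels and values on $I_t$. To *dither* $\mathcal F^-$ is to pass to $\mathcal F^t$, where $t$ is drawn uniformly from $[0,p]$ and is known. Dithering reads $o(n)$ sites on average. The next statement is a form of the pinning lemma of [12].

**Lemma 5** *If $t$ is uniform on a subinterval of $[0,1]$ of length $p$, then $\mathcal F^t$ satisfies $\sum_jEC_{ij}^2\le\log R$ for every $i$. Consequently $X-m$ is $\mathcal F^t$-negligible.*

*Proof:* Reading one more site $j$ increases $Em_i^2$ by $E[C_{ij}^2/C_{jj}]\ge EC_{ij}^2$, with $0/0=0$. Differentiating the product law of $I_t$ therefore gives $\frac d{dt}Em_i^2\ge\sum_jEC_{ij}^2$. Integrate this, using $0\le m_i^2\le1$. For a cell $c$, the second moment of $\langle w(X-m)\rangle$ is then at most $|c|^{-2}\sum_{i,j\in c}E|C_{ij}|\le(\log R/|c|)^{1/2}$. □

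### B The Local Fields at Visited Sites

A scan may choose $S$ by inspecting $J$, so the couplings between $S$ and its complement need not be typical. However, the outcome of the scan carries at most $\log3$ nats per site about $J$, while each site has order $R^d$ couplings. The next proposition shows that this is too little to affect the fluctuations of the local fields.

We use Talagrand's inequality [15]: any law $\nu$ on a Euclidean space can be coupled to the standard Gaussian law $\gamma$ with expected squared distance at most $2D(\nu\|\gamma)$.

**Proposition 6** *Let $\mathcal F$ be an observation with $\sum_jEC_{ij}^2\le\log R$ for all $i$. For fixed real $\theta$, the array*
$$\xi_i=1\{i\in S\}\Big(e^{\iota\theta(h_i-E[h_i|\mathcal F])}-e^{-\theta^2r_i/2}\Big)$$
*satisfies $\|\xi\|_{\mathcal F}=O(R^{-c_0})$ for some $c_0>0$.*

*Proof:* Put $\mathring x_j=x_j-m_j$, so that $h_i-E[h_i|\mathcal F]=\sum_{j\notin S}J_{ij}\mathring X_j$. Put
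$$\chi_i=\Big(\sum_{j,k}K_{ij}K_{ik}C_{jk}^2\Big)^{1/2}\le1 .$$
The hypothesis gives $\mathrm{Av}\,\chi^2\le CR^{-d}\log R$.

*Replacing the couplings.* Write $J_{ij}=\sqrt{K_{ij}}\,W_{ij}$, with $W$ standard Gaussian. The pair $\omega=(S,X(S))$ takes at most $3^n$ values, so $I(\omega;W)\le n\log3$.

For each $\omega$, decompose $W$ orthogonally as $(W_0,W_1,W_2)$. Here $W_0$ consists of the coordinates that do not join $S$ to its complement. The component $W_1$ is the projection on the span of the linear forms $\sum_{i\in S}J_{ij}X_i$, $j\notin S$, and has dimension at most $n$. The remainder is $W_2$. The measure $\mu_\omega=\mu(\cdot|X(S))$ is a function of $(\omega,W_0,W_1)$.

By the chain rule, the law of $W_2$ given $(\omega,W_0,W_1)$ has expected divergence at most $n\log3$ from the standard Gaussian. Talagrand's inequality provides $\tilde W_2$, standard Gaussian given $(\omega,W_0,W_1)$, with $E\|W_2-\tilde W_2\|^2\le2n\log3$. Applied to the law of $W_1$ given $\omega$, it also gives $E\|W_1\|^2\le Cn$. Replace $W_1$ by a fresh standard Gaussian $\tilde W_1$.

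We obtain $\tilde J_{ij}=\sqrt{K_{ij}}\,\tilde W_{ij}$ for $i\in S$ and $j\notin S$. Given $(\omega,\mu_\omega)$, these variables are independent $N(0,K_{ij})$. The rows $D_i$ of $W-\tilde W$ satisfy $E\sum_{i\in S}\|D_i\|^2\le Cn$. We generate $\tilde J$ from $(\omega,J)$ and fresh randomness, so $X$ still has law $\mu_\omega$ given $(\mathcal F,\tilde J)$. Bounding an operator norm by a Frobenius norm gives
$$E\Big[\Big(\sum_{j\notin S}(J_{ij}-\tilde J_{ij})\mathring X_j\Big)^2\,\Big|\,\mathcal F,\tilde J\Big]\le\|D_i\|^2\chi_i .$$
Hence the array $\tilde\xi$, defined with $\tilde J$ in place of $J$, satisfies $\mathrm{Av}|\xi-\tilde\xi|\le C(\mathrm{Av}\,\chi)^{1/2}$.

*Fresh couplings.* Fix $(\omega,\mu_\omega)$, and let $x,x'$ be independent samples from $\mu_\omega$. For $i\in S$, set
$$v=\sum_jK_{ij}\mathring x_j^2,\qquad v'=\sum_jK_{ij}(\mathring x_j')^2,\qquad u=\sum_jK_{ij}\mathring x_j\mathring x'_j .$$
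Averaging over $\tilde J$ gives
$$\Gamma_i:=E_{\tilde J}\big[\tilde\xi_i(x)\overline{\tilde\xi_i(x')}\big]=e^{-\theta^2(v+v'-2u)/2}-e^{-\theta^2(v+r_i)/2}-e^{-\theta^2(v'+r_i)/2}+e^{-\theta^2r_i}.$$
Thus $|\Gamma_i|\le\theta^2(|v'-r_i|+|u|)$. Now $E_{x,x'}u^2=\chi_i^2$. Also $v'-r_i=-2\sum_jK_{ij}m_j\mathring x'_j$, which has second moment at most $4\chi_i$. It follows that $E_{x,x'}|\Gamma_i|\le C\chi_i^{1/2}$.

Distinct rows of $\tilde J$ are independent. So for $i\ne k$ in $S$,
$$E_{\tilde J}\big|E_x[\tilde\xi_i\overline{\tilde\xi_k}]\big|^2=E_{x,x'}[\Gamma_i\overline{\Gamma_k}]\le C\chi_i^{1/2}.$$
On a cell $c$, for any admissible weights,
$$E\big[|\langle w\tilde\xi\rangle|^2\,\big|\,\mathcal F,\tilde J\big]\le|c|^{-2}\sum_{i,k\in c}\big|E_x[\tilde\xi_i\overline{\tilde\xi_k}]\big| .$$
Therefore $\mathrm{Av}|\langle w\tilde\xi\rangle|^2\le CR^{-d/2}+C\,\mathrm{Av}\,\chi^{1/4}$. By Jensen's inequality, all the error terms are polynomially small in $R$. □

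### C The Local Fields at All Sites

To reach the unvisited sites, we read a small random sample of them. The sample is representative, and reading it changes little.

**Proposition 7** *If $\mathcal F$ is a dithered observation, then $1\{i\notin S\}(m_i-M_i)\approx0$. Moreover, for every real $\theta$ and $x=\pm1$, the array*
$$1\{X_i=x\}\Big(e^{\iota\theta h_i}-e^{\iota\theta(y_i+r_ix)-\theta^2r_i/2}\Big) \tag{6}$$
*is $\mathcal F$-negligible.*

*Proof:* Let $e_i=E[h_i|\mathcal F,X_i]$. We first show that
$$\xi_i=1\{X_i=x\}\Big(e^{\iota\theta(h_i-e_i)}-e^{-\theta^2r_i/2}\Big) \tag{7}$$
is $\mathcal F$-negligible.

Write $\mathcal F=\mathcal F^t$, and put $\mathcal F'=\mathcal F^{t+p^2}$ and $I'=I_{t+p^2}\setminus I_t$. Given $(\mathcal F,X)$, the sites outside $I_t$ belong to $I'$ independently with probability $q=p^2/(1-t)$. Since $p\to0$ and $q|c|\to\infty$ for every cell $c$, we have
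$$\langle w\xi\rangle\approx q^{-1}\langle1_{I'}w\xi\rangle$$
uniformly in the weights.

On the right side we may replace $e_i,r_i$ by $e_i',r_i'$. Indeed, $e_i$ and $m_i$ are martingales in the dithering level. Averaging their squared increments over $t\in[0,p]$ gives
$$E(e_i-e_i')^2\le p\,Eh_i^2,\qquad E(m_i-m_i')^2\le p .$$
By Lemma 4(a), $e\approx e'$, and clearly $r\approx r'$. The factor $q^{-1}1_{I'}$ does not spoil these estimates. For $e$, this is because neither $e_i$ nor $e_i'$ depends on $\zeta_i$. For $r$, it follows from (5) and $q^{-1}\langle1_{I'}\rangle\approx1$.

On $I'$, the value $X_i$ is $\mathcal F'$-measurable and $e_i'=E[h_i|\mathcal F']$. Lemma 5 and Proposition 6, applied to $\mathcal F'$, bound what remains by $O(p^{-2}R^{-c_0})=o(1)$. This proves the claim about (7). Choosing the weights to cancel phases also gives
$$E[\xi_i|\mathcal F]\approx0. \tag{8}$$

It remains to identify $e_i$. For $i\in S$ we have $e_i=y_i+r_iX_i$ by definition. For $i\notin S$, let $\lambda_i$ be the conditional law of $(X_i,h_i)$ given $\mathcal F$. The Gibbs property gives
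$$\lambda_i(+1,dh)=e^{2h}\lambda_i(-1,dh). \tag{9}$$
The laws with a finite first moment that satisfy (9) form a closed set in the Wasserstein-1 topology. On this set both signs have positive mass, so the conditional means $e^\pm$ of $h$ are continuous functions of the law.

Choose $i$ uniformly, and work on the event $i\notin S$. By Lemma 4(a), the pair $(\lambda_i,r_i)$ is tight in this topology. By (8) for rational $\theta$, in any subsequential limit $(\lambda,r)$ the two conditional laws of $h$ are almost surely $N(e^\pm,r)$. If $m$ is the mean of the sign, (9) becomes
$$(1+m)\,N(e^+,r)=(1-m)\,e^{2e^-+2r}\,N(e^-+2r,r).$$
Hence, for some $y$, we have $e^\pm=y\pm r$ and $m=\tanh y$. The mean of $h$ is then $y+rm$.

These identities between continuous functionals hold in every subsequential limit. Therefore $e_i-y_i-r_iX_i$ and $1\{i\notin S\}(m_i-\tanh y_i)$ tend to zero in probability. Multiplying (7) by $\exp(\iota\theta E[h_i|\mathcal F,X_i=x])$ gives (6). □

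### D The Evolution of the Conditional Means

**Theorem 8** *Let $\mathcal F\subseteq\mathcal F'$ be dithered observations. Then $\langle a'\rangle\lesssim\langle a\rangle$ and $r'\lesssim r$. Moreover, with $\delta_i=(r_i-r_i')^+$, the array*
$$1\{i\notin S\}\big(g(X_i,M_i')-P_{\delta_i}g(M_i)\big)$$
*is $\mathcal F$-negligible for every continuous $g$.*

Nothing is assumed about how the additional sites were chosen. The statement covers all sites outside $S$, including those read on the way to $\mathcal F'$.

*Proof:* We have $a_i'-a_i\le-2m_iE[X_i-m_i|\mathcal F']$. Lemma 5 and (5) give the first two assertions.

Next, subtract (6) for $\mathcal F'$ from (6) for $\mathcal F$, which eliminates $h_i$. Multiply by $e^{\theta^2r_i'/2-\iota\theta r_i'x}$, which is permitted by (5). Since $r-r'\approx\delta$, the array
$$1\{X_i=x\}\Big(e^{\iota\theta y_i'}-e^{\iota\theta y_i}\,e^{\iota\theta\delta_ix-\theta^2\delta_i/2}\Big)$$
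is $\mathcal F$-negligible. In the second term, $e^{\iota\theta y_i}$ is $\mathcal F$-measurable and the other exponential varies by $o(1)$ within cells. By Lemma 5 and Proposition 7, for $i\notin S$ we may replace the indicator in that term by $(1+xM_i)/2$.

This is the required statement when $g(x,\tanh y)$ is replaced by a trigonometric polynomial in $y$. By Lemma 4(a), $\mathrm{Av}\,y^2$ and $\mathrm{Av}\,(y')^2$ are bounded. The general case follows by approximating $g(x,\tanh y)$, uniformly on compact sets, by uniformly bounded trigonometric polynomials. □

We shall apply Theorem 8 to a fixed number of *rounds* $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$. Each round ends with dithering, and round 0 reads only $\partial$ before it is dithered. Define
$$\alpha(k)=\min_{j\le k}\langle a(j)\rangle,\qquad\rho(k)=K\alpha(k),\qquad\delta(k)=\rho(k)-\rho(k+1)\ge0 .$$
By Theorem 8 and (5), $\alpha(k)\approx\langle a(k)\rangle$ and $\rho(k)\approx r(k)$. So $\delta(k)$ may be used in that theorem. We call $b-\rho_i(k)$ the *clock* of site $i$. Lemma 4(c) and Proposition 7 give
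$$M(0)\approx0,\qquad\alpha(0)\approx1,\qquad\rho(0)\approx b. \tag{10}$$

## 4 The Converse

### A A Bound on Waiting

A site can have a late clock only if little uncertainty remains among its neighbors. Positive definiteness forces the sites that wait to be neighbors of one another. The following deterministic lemma makes this quantitative.

**Lemma 9** *Let $\alpha(0)\ge\alpha(1)\ge\dots\ge\alpha(k_0)=0$ be arrays in $[0,1]^\Lambda$, and let $\rho(k)=K\alpha(k)$. For every $u\ge0$,*
$$\sum_{i,k}\alpha_i(k+1)\big[\rho_i(k)\wedge u-\rho_i(k+1)\wedge u\big]\le|\Lambda^+|\frac{u^2}{2b}. \tag{11}$$
*Also,*
$$\sum_{i,k}\alpha_i(k)\big[\rho_i(k)-\rho_i(k+1)\big]\ge\tfrac12\alpha(0)^TK\alpha(0). \tag{12}$$

*Proof:* Interpolate $\alpha$ linearly in time. The left side of (12) is at least $-\int\alpha^TK\,d\alpha$, which equals the right side.

For (11), let $t_i$ be the first time at which $\rho_i\le u$. Put $v_i(t)=\alpha_i(t\vee t_i)$, so that $v\le\alpha$ and $Kv\le\rho$. The contribution of site $i$ is at most
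$$\int_{t_i}^{k_0}\alpha_i\,(-d\rho_i)=\alpha_i(t_i)\rho_i(t_i)-\int_{t_i}^{k_0}\rho_i\,(-d\alpha_i)\le u\,v_i(0)-\int_0^{k_0}(Kv)_i\,(-dv_i).$$
With $\Sigma=\sum_iv_i(0)$, the sum over $i$ is at most $u\Sigma-\frac12v(0)^TKv(0)$. By (2), this is at most $u\Sigma-b\Sigma^2/(2|\Lambda^+|)$. Maximizing over $\Sigma$ gives (11). □

### B Proof of the Lower Bound in Theorem 1

We cut a scan into rounds during which the clocks move little, and extract a stopping rule from the statistics of a typical cell. The chain rule then shows that the information gained within a round is of little use.

*Step 1: Reduction to rounds.* Fix integers $L,N\ge2$. Let $D$ consist of $\partial$ and all sites having some coordinate in $[0,R)$ modulo $LR$. Its density is at most $d/L+o(1)$. The rest of $\Lambda$ splits into blocks of at most $(LR)^d$ sites, which are independent given $(J,X(D))$.

When the values outside a block are fixed, any scandictor for $\Lambda$ induces one for that block. Hence $nU(l,Q)$ is at least the sum of the expected optimal losses of the blocks, with $X(D)$ known. Choose an optimal scan for each block.

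In round 1, read $D$. In each of rounds $2,\dots,N+1$, perform the next $\lceil(LR)^d/N\rceil$ steps of every block scan. The block scans ignore the dithering, and reuse a value if it has already been read.

Read the sites one at a time. Let $T_i$ be the round in which $i$ is first read, and let $m_i^*$ be the conditional mean of $X_i$ just before that moment. No prediction made then has conditional expected loss below $\phi(m_i^*)$. Therefore
$$E\,U(l,Q)\ge\mathrm{Av}\,\phi(m^*)-C/L-o(1). \tag{13}$$
In this proof, $C$ does not depend on $L$ or $N$.

*Step 2: The clocks move little in a round.* Let $f(k)$ be the indicator of $\{i:T_i=k+1\}$. We have $P_\delta(1-m^2)\ge1-m^2-\delta$. Proposition 7 and Theorem 8 thus give
$$\alpha(k)-\alpha(k+1)\lesssim\delta(k)+\langle f(k)\rangle .$$
Applying $K$ yields $(I-K)\delta(k)\lesssim Kf(k)$. Since $b<1$, the matrix $(I-K)^{-1}$ is nonnegative, with row and column sums at most $1/(1-b)$.

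For $k\ge1$ we have $Kf(k)\lesssim CL^d/N$, because a ball of radius $R$ meets boundedly many blocks. Also $\mathrm{Av}f(0)\le d/L+o(1)$. Consequently,
$$\limsup\mathrm{Av}\max_k\delta(k)\le\varepsilon:=C\Big(\frac1L+\frac{L^d}N\Big). \tag{14}$$
We take $L$ and $N$ so that $\varepsilon$ is small.

*Step 3: A stopping rule.* Choose a site uniformly. Record its values $\alpha_k$ and $\rho_k$ in all rounds. Record also the empirical law $\pi$, over its cell, of $(X_j,M_j(0),\dots,M_j(N+1),T_j)$. We call the coordinates $(X,M^{(0)},\dots,M^{(N+1)},T)$.

This record lies in a compact space. Pass to a subsequence that realizes $\liminf EU(l,Q)$ and along which the record converges in law. Put $\delta_k=\rho_k-\rho_{k+1}$.

Almost surely in the limit, $\rho_0=b$, $\rho_{N+1}=0$ and $\pi(T\ge1,M^{(0)}=0)=1$. Proposition 7 and Theorem 8 give, for all continuous $w$ and $g$,
$$\alpha_k=\pi\big[1-(M^{(k)})^2;\,T>k\big],$$
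$$\pi\big[w(M^{(k)})\,g(X,M^{(k+1)});\,T>k\big]=\pi\big[w(M^{(k)})\,P_{\delta_k}g(M^{(k)});\,T>k\big]. \tag{15}$$

Let $\nu_k=\pi(M^{(k)}\in\cdot\,,\,T>k)$. By (15), $\nu_{k+1}\le\nu_kP_{\delta_k}$. Define a stopping rule $\tau$ as follows. Draw the limit record independently of the scalar channel, and put $s_k=b-\rho_k$. At time $s_k$, for $k=1,\dots,N+1$, continue with probability
$$\frac{d\nu_k}{d(\nu_{k-1}P_{\delta_{k-1}})}(M_{s_k}).$$
By induction, given the record, the surviving law after the $k$th decision is $\nu_k$. Hence $M_\tau$ has the law of $M^{(T)}$. For $s_k<s<s_{k+1}$, the conditional value of $A_\tau(s)$ lies between $\alpha_{k+1}$ and $\alpha_k$.

By (14), $E\sum_k(\alpha_k-\alpha_{k+1})\delta_k\le\varepsilon$. Lemma 9 and (10) now give
$$G_\tau(u)\le\frac{u^2}{2b}+\varepsilon\quad(0\le u\le b),\qquad G_\tau(b)\ge\frac b2-\varepsilon. \tag{16}$$

*Step 4: The loss.* We need two more consequences of (15). First,
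$$E\,\pi|M^{(T)}-M^{(T-1)}|^4\le E\sum_k\pi\big[|M^{(k+1)}-M^{(k)}|^4;\,T>k\big]\le C\,E\sum_k\delta_k^2\le C\varepsilon. \tag{17}$$
Second, $X$ has conditional mean $M^{(k+1)}$ given $M^{(k+1)}$, both on $\{T>k\}$ and on $\{T>k+1\}$. Subtracting shows that $\pi[X|M^{(T)}]=M^{(T)}$.

Put $\eta=\varepsilon^{1/8}$ and $\hat m_i=(1-\eta)M_i(T_i-1)$, with $\hat m_i=0$ if $T_i=0$. This forecast is available when $i$ is read. Let $\ell(x,m)=-\log\frac{1+xm}2$. The function $m\mapsto\ell(x,(1-\eta)m)$ is $1/\eta$-Lipschitz and is at most $\ell(x,m)-\log(1-\eta)$. So (17), (3) and (16) give
$$\limsup\mathrm{Av}\,\ell(X,\hat m)\le E\,H_2(\phi_H(M_\tau))+C\varepsilon^{1/8}\le\log2-\frac b4+C\varepsilon^{1/8}.$$
On the other hand, the chain rule and Lemma 4(b) give
$$\mathrm{Av}\,\ell(X,m^*)=\frac{H(X|J)}n\to\log2-\frac b4 .$$
The difference of the two averages is an average divergence. By Pinsker's inequality, $\limsup\mathrm{Av}(m^*-\hat m)^2\le C\varepsilon^{1/8}$. Together with (13) and (17), this gives
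$$\liminf E\,U(l,Q)\ge E\phi(M_\tau)-C\varepsilon^{1/16}. \tag{18}$$
Let $N\to\infty$ and then $L\to\infty$, so that $\varepsilon\to0$. By (16) and Lemma 3, $\liminf E\,U(l,Q)\ge V(l,\beta)$. □

## 5 An Asymptotically Optimal Scan

Given a rule $\tau$, we let each cell keep unvisited the population of sites that $\tau$ would not yet have stopped. Visiting the other sites advances the clocks nearby, which releases further sites. We must show that this process does not stall.

### A Propagation

Let $\kappa_1$ be the first marginal of $\kappa$, and write $\bar u=\kappa_1*u$. If $u$ is bounded and nondecreasing on $\mathbb R$, with $u(-\infty)=0$, then
$$\int u\,d\bar u=\tfrac12u(\infty)^2. \tag{19}$$
Indeed, the left side is $\iint\Omega(z-z')\,du(z)\,du(z')$, where $\Omega$ is the distribution function of $\kappa_1$, and $\Omega(z)+\Omega(-z)=1$. The next lemma is a version of threshold saturation [16].

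**Lemma 10** *Let $F:[0,b]\to[0,1]$ be continuous and nondecreasing, with $\int_0^rF<r^2/(2b)$ for $0<r\le b$. Define $u_1=1_{[1,L)}$ and $u_{k+1}=1_{[1,L)}F(b\bar u_k)$. Then $\bar u_k\to0$ uniformly.*

*Proof:* The functions $u_k$ decrease to a fixed point $u_\infty$. Let $u(z)=\sup_{z'\le z}u_\infty(z')$. By monotonicity, $u\le F(b\bar u)$. If $u(\infty)>0$, then (19) gives
$$\tfrac12u(\infty)^2\le\int_0^{u(\infty)}F(bv)\,dv<\tfrac12u(\infty)^2,$$
which is a contradiction. Hence $\int u_k\to0$. The claim follows because $\kappa_1$ is bounded. □

### B Proof of the Upper Bound in Theorem 1

By Lemma 3, it suffices to approach $E\phi(M_\tau)$ for a rule with $\tau\le b-\eta$ and $G_\tau(u)\le(1-\eta)u^2/(2b)$.

The function $F_0(r)=A_\tau(b-r)$ is nondecreasing and vanishes on $[0,\eta]$. Extend it by $F_0(b)$ to the right of $b$, and let $F(r)$ be its average over $[r,r+\eta']$. Then $F$ is Lipschitz and nondecreasing, $F\ge F_0$, and $\int_0^rF\le G_\tau(r)+\eta'$. For small $\eta'$, it vanishes on $[0,\eta/2]$ and satisfies the hypothesis of Lemma 10. Fix $L$, and choose $N$ with $b\bar u_N\le\eta/2$.

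*The scan.* Put $\nu^\tau_s=\Pr(M_s\in\cdot\,,\,\tau>s)$. Fix a metric for weak convergence of subprobability measures on $[-1,1]$, and use it to extend the notation $\approx$ to measures indexed by cells. After round $k$, let $s_k$ be the clock of a designated site of the cell $c$, and put
$$\hat\nu_k=\frac1{|c|}\sum_{i\in c\setminus S_k}\delta_{M_i(k)},$$
where $S_k$ is the set of sites read so far and $\delta_m$ is the point mass at $m$.

- In round 1, visit all cells that meet the set $D$ of Section 4.
- In round $k+1$, for $1\le k\le N$, retain in each cell a subset of the unvisited sites whose part $\hat\nu_k^{\rm ret}$ of $\hat\nu_k$ is closest to $\nu^\tau_{s_k}$. Visit the other unvisited sites, predicting optimally from $m_i(k)$.
- Finally, visit whatever remains.

If the infimum defining $\phi$ is not attained, use predictions within $o(1)$ of it.

*The cells follow the rule.* We claim that in the cells not meeting $D$,
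$$\hat\nu_1\approx\delta_0P_{s_1},\qquad\hat\nu^{\rm ret}_k\approx\nu^\tau_{s_k},\qquad\hat\nu_{k+1}\approx\nu^\tau_{s_k}P_{s_{k+1}-s_k}. \tag{20}$$
The first relation follows from (10) and Theorem 8. The third follows from the second by Theorem 8, with the indicators of the retained sites as weights.

For the second relation, note that $\nu^\tau_s\le\delta_0P_s$, and that $\nu^\tau_{s'}\le\nu_s^\tau P_{s'-s}$ for $s'\ge s$. It therefore suffices to know the following. If an empirical measure with small atoms is close to $\lambda$, and $\lambda'\le\lambda$, then some of its atoms form a measure close to $\lambda'$, uniformly in $(\lambda,\lambda')$. By compactness we may fix this pair. Partition $[-1,1]$ into short intervals whose interior endpoints are $\lambda$-null, and keep the appropriate proportion of the atoms in each. This proves (20) by induction.

*The scan does not stall.* By (20), in the cells not meeting $D$ we have
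$$\alpha(k+1)\lesssim A_\tau(s_k)\lesssim F(\rho(k)).$$
In the other cells $\alpha(k)=0$ for $k\ge1$. Put $z_i=(i_1\bmod LR)/R$. Since $F$ is monotone and Lipschitz, induction and the convergence of Riemann sums give $\alpha_i(k)\lesssim u_k(z_i)$. Outside $D$ they also give $\rho_i(k)\lesssim b\bar u_k(z_i)$.

Thus $\rho(N)\lesssim\eta/2$ outside $D$. The target $\nu^\tau_{s_N}$ is then zero, except in a vanishing expected fraction of the remaining cells. Only $o(n)$ sites are left for the final stage, on average.

*The loss.* The sites released in round $k+1$ are chosen from $\mathcal F_k$, so each has conditional expected loss $\phi(m_i(k))$. By Proposition 7 and (20), the sum of these losses in a cell, divided by its size, is
$$\approx E[\phi(M_{s_1});\,\tau\le s_1]+\sum_{k=2}^NE[\phi(M_{s_k});\,s_{k-1}<\tau\le s_k]\le E\phi(M_\tau).$$
In these scalar expectations the $s_k$ are treated as constants. The inequality holds because $\phi(M_s)$ is a nonnegative supermartingale.

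All other sites contribute at most $C/L+o(1)$ to the loss per site. For each $J$, the auxiliary randomness can be fixed without increasing the expected loss. Hence
$$E\big(U(l,Q)-E\phi(M_\tau)-C/L\big)^+\to0 .$$
It follows that $E(U(l,Q)-V(l,\beta))^+\to0$. Together with Section 4, this proves Theorem 1. □

## 6 Data-Independent Scans Under Hamming Loss

In this section we prove Theorem 2. Write $e(s)=E\phi_H(M_s)=\Phi(-\sqrt s)$.

### A The Lower Bound

Repeat Section 4, using in each block the order induced by an optimal data-independent scan. Apart from dithering, $T_i$ is now determined by $J$. The indicators of its values can therefore serve as weights in Theorem 8.

Thus (15) holds on each event $\{T=j\}$ with $j>k$. It follows that $\nu_k=\pi(T>k)\,\delta_0P_{s_k}$. The continuation probabilities do not depend on $M$, so $\tau$ is independent of the channel. By (16) and (18),
$$E\int_0^\tau\psi\le\frac b2+\varepsilon,\qquad\liminf E\,U^0(l_H,Q)\ge E\,e(\tau)-C\varepsilon^{1/16}.$$

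The density of $Y_s$ is $e^{-s/2}\cosh y$ times the $N(0,s)$ density. This gives
$$-\frac{e'(s)}{\psi(s)}=\Big(2\int\frac{e^{-y^2/2s}}{\cosh y}\,dy\Big)^{-1},$$
which decreases in $s$. So $e(s)$ is a convex decreasing function of $\int_0^s\psi$. Applying Jensen's inequality and letting $\varepsilon\to0$ yields $\liminf E\,U^0(l_H,Q)\ge e(s_*)$.

### B The Raster Scan

Fix $L$ and $N$. Let $D'=\partial\cup\{i:z_i<1\}$, and put $t_k=1+(k-1)/N$. Consider auxiliary rounds in which round 1 reads $D'$, and round $k+1$ reads the layer $\{i:t_k\le z_i<t_{k+1}\}$.

Give the raster predictor, as side information, the values on $D'$ and on all dithered sites. Given the positions, this information has entropy at most $n(1/L+o(1))\log2$. By the chain rule and Pinsker's inequality, it lowers the optimal expected loss per site by at most $C/\sqrt L+o(1)$.

The slabs between the corridors of $D'$ are conditionally independent given $(J,X(D'))$. At a site $i$ in the $k$th layer, the informed raster predictor can therefore compute $m_i(k)$. Its expected loss there is at most $E\phi_H(m_i(k))$.

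Apply Theorem 8 to $\mathcal F_0\subseteq\mathcal F_k$. In the unvisited cells, the empirical law of $M(k)$ is $\approx\delta_0P_{b-\rho(k)}$. There we have $\alpha(k)\approx\psi(b-\rho(k))$, and the cell average of $\phi_H(m(k))$ is $\approx e(b-\rho(k))$. In the visited cells, $\alpha(k)=0$. Cells cut by the edge of a layer form a vanishing fraction.

Define $v_0=1_{[0,\infty)}$ and $v_{j+1}=1_{[0,\infty)}\psi(b-b\bar v_j)$. Since $\psi$ is decreasing and Lipschitz, induction gives $\alpha_i(k)\lesssim v_j(z_i-t_k)$ for each $j$. The functions $v_j$ are nondecreasing, and they decrease in $j$ to a fixed point $v$. From $\psi(s)\ge1-s$ we get $1-v(\infty)\le b(1-v(\infty))$, so $v(\infty)=1$. By (19),
$$\frac12=\int_{\bar v(0)}^1\psi(b-bw)\,dw=\frac1b\int_0^{b-b\bar v(0)}\psi .$$
Hence $b-b\bar v(0)=s_*$.

In the $k$th layer, the clocks after round $k$ are $\gtrsim b-b\bar v(1/N)$. The limit superior of the expected raster loss is therefore at most $e(b-b\bar v(1/N))+C/\sqrt L$. Letting $N,L\to\infty$ completes the proof of Theorem 2(a). □

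### C The Two Strict Inequalities

For the right inequality in Theorem 2(b), we perturb the constant rule $s_*$. Let $\tau=s_*-\eta$ if $|Y_{s_*-\eta}|>y_0$, and let $\tau=s_*+\eta$ otherwise. Fix $y_0>0$ so small that $A_\tau(s_*-\eta)\le\psi(s_*)/2$ for all small $\eta$. For $s\le s_*-\eta$, we then have
$$\int_s^bA_\tau\le\int_s^{s_*}\psi=\frac b2-\int_0^s\psi\le\frac{(b-s)^2}{2b},$$
using $\psi(t)\ge1-t/b$. For $|s-s_*|\le\eta$ the integral is at most $2\eta$, and for larger $s$ it is zero. Since $s_*<b$, the rule is feasible in (4) for small $\eta$.

Its error probability exceeds $e(s_*+\eta)$ by at most the probability that $Y$ moves by $y_0$ in time $2\eta$. That probability is $o(\eta)$. Since $e'(s_*)<0$, we obtain $V(l_H,\beta)<e(s_*)$.

For the left inequality, put $q_0=H_2^{-1}(\log2-b/4)<1/2$. Let $q=\phi_H(M_\tau)$ for a feasible rule. By (3), $EH_2(q)\ge H_2(q_0)$. Since $H_2''\le-4$,
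$$H_2'(q_0)\,(Eq-q_0)\ge2E(q-q_0)^2 .$$
The event that $|M_s|\le(1-2q_0)/2$ for all $s\le b$ has positive probability. On it, $q-q_0\ge(1-2q_0)/4$ for every rule. So $Eq-q_0$ is bounded away from zero, uniformly in $\tau$. □

## 7 Future Directions

1. *Low temperature.* The assumption $\beta<1$ gave the initial condition (10) and the entropy, and it excluded jumps of the clocks. We do not know the scandictability for $\beta\ge1$.
2. *Other variance profiles.* Lemma 9 uses positive definiteness. Without it, different regions may be able to specialize in early and late visits.
3. *Complexity.* The scan of Section 5 uses exact conditional means, and we make no claim about its running time. It is natural to ask whether message passing attains the same loss.
4. *Short range.* Our result is asymptotic in $R$. It does not determine the scandictability of nearest-neighbor models.

## Appendix

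### A Proof of Lemma 4

The second-moment argument follows the usual one for the Sherrington–Kirkpatrick model; see [17].

*Proof of (a):* For fixed $x$, the vector $Jx$ is centered Gaussian, and its covariance has norm at most $2$. So $Ee^{\|Jx\|^2/8}\le2^{n/2}$. Sum over $x$ and apply Jensen's inequality.

*Two preliminary estimates.* We have $\log EZ=n(\log2+b/4)+o(n)$. Let $\sigma$ be uniform on $\{\pm1\}^\Lambda$, and fix $0<t<1/b$. Gaussian linearization and $\cosh z\le e^{z^2/2}$ give
$$Ee^{t\sigma^TK\sigma/2}\le\det(I-tK)^{-1/2}\le e^{C\,\mathrm{tr}K}=e^{o(n)}.$$
Now write $\sigma_i=x_ix_i'$. For fixed $\lambda\ge0$ with $(1+2\lambda)b<1$, it follows that
$$E\sum_{x,x'}e^{\mathcal H(x)+\mathcal H(x')+\lambda\sigma^TK\sigma}\le(EZ)^2e^{o(n)}. \tag{A.1}$$
Taking $\lambda=0$, the Paley–Zygmund inequality gives $\Pr(Z\ge EZ/2)\ge e^{-o(n)}$. Also, $\log Z$ is a $\sqrt n$-Lipschitz function of the standardized couplings. Gaussian concentration therefore gives
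$$E\log Z=\log EZ+o(n). \tag{A.2}$$

Next, let $S$ be as in (c). Let $\Delta$ be the maximum over $x$ of the absolute value of the part of $\mathcal H(x)$ that involves $S$. Given $S$, this part is Gaussian with variance at most $|S|$, so $E\Delta\le C\sqrt{nE|S|}=o(n)$. Since $\mu(x(S))\ge2^{-|S|}e^{-2\Delta}$,
$$E\max_x\big[-\log\mu(x(S))\big]=o(n). \tag{A.3}$$
Taking $S=\partial$ shows that $ED(Q\|\mu)=o(n)$.

*Proof of (b):* The variational formula for divergence gives, for real $t$,
$$t\,E_Q\mathcal H\le D(Q\|\mu)+\log\sum_xe^{(1+t)\mathcal H(x)}-\log Z .$$
Average over $J$, using Jensen's inequality and (A.2). This yields $t\,E\mathcal H(X)\le(2t+t^2)nb/4+o(n)$. Taking small $t$ of both signs gives $E\mathcal H(X)=nb/2+o(n)$. The claim follows from
$$H(Q)=\log Z-E_Q\mathcal H-D(Q\|\mu).$$

*Proof of (c):* Let $X'$ be a conditionally independent copy of $X$ given $(J,S,X(S))$, and put $\sigma_i=X_iX_i'$. Given $(J,S)$, the density of $(X,X')$ with respect to $\mu\otimes\mu$ is at most $\mu(x(S))^{-2}$. The variational formula and (A.1)–(A.3) give, for small fixed $\lambda>0$,
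$$\lambda\,E\,\sigma^TK\sigma\le o(n)+E\log(\mu\otimes\mu)\big[e^{\lambda\sigma^TK\sigma}\big]=o(n).$$
The conditional mean of $\sigma_i$ is $m_i^2$, where $m_i=E[X_i|J,S,X(S)]$. By (2) and Jensen's inequality, $E(\sum_im_i^2)^2=o(n^2)$. □
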